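\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\title{Multilevel Monte Carlo learning at the cost of a single price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of training a neural network to approximate an expected payoff of a stochastic differential equation (SDE) as a function of $d$ parameters. The complexity theorem of Gerstner, Harrach, Roth and Simon postulates convergence rates for the training and yields accuracy $\epsilon$ at cost $\mathcal O(\epsilon^{-3})$ in its best case. We remove these postulates and reach $\mathcal O(\epsilon^{-2})$. For their fixed network structure and their training data, a different optimizer lowers the exponent in all six cases of their theorem. For uniformly elliptic SDEs we also remove the assumption on the approximation error. With new level estimators, stochastic gradient descent on the output weights learns the entire price map at cost $c(d+\epsilon^{-2})$, with $c$ independent of $d$, even if drift and payoff are only measurable in the state. This bound needs mixed H\"older regularity of order greater than $1/2$ in the parameters and summable parameter sensitivities, and we prove that no algorithm can do without either condition. On the same class, training on payoffs of independent paths costs at least of order $\epsilon^{-3}$.
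\end{abstract}

\noindent\textbf{Keywords:} multilevel Monte Carlo, neural networks, parametric integration, parametrix, optimal complexity

\section{Introduction}

Let $S$ solve the SDE
\begin{equation}
\mathrm dS(t)=\mu(t,S,y)\dd t+\sigma(t,S,y)\dd W(t),\qquad 0<t\le T,
\end{equation}
where the vector $y$ collects model and contract parameters and may also determine $S(0)$ and $T$. We scale the training set to $Y=[0,1]^d$. Given a payoff $V$, the task is to find a network that approximates the price map
\begin{equation}
\bar P(y)=\E[V(S(T),y)],\qquad y\in Y.
\end{equation}
For one fixed $y$, the multilevel method of Giles (2008) reaches root mean square error $\epsilon$ at cost $\mathcal O(\epsilon^{-2})$ if its variances decay fast enough. We ask when the whole function $\bar P$ can be learned at that cost.

Beck et al.\ (2018) train a network on payoffs of single paths at random inputs. Gerstner et al.\ (2021) turned this into a multilevel method. Let $P_{h_l}(y)$ be the payoff of a Milstein path with $h_l^{-1}=2^l$ steps, and define the level estimators
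\begin{equation}\label{levels}
\hat Y_0=P_{h_0},\qquad \hat Y_l=P_{h_l}-P_{h_{l-1}}\quad(l\ge1),
\end{equation}
with both terms driven by the same Brownian path. They train one network on samples of each $\hat Y_l$ and add up the networks. Their complexity theorem covers six parameter cases, with bounds ranging from $\epsilon^{-3}$ to $\epsilon^{-6}|\log\epsilon|^4$. It assumes rates for the optimization and generalization errors, and it assumes that a fixed network structure has negligible approximation error.

Later analyses of training on simulated payoffs leave our question open. Gonon (2023) gives a full error analysis of random feature networks in exponential L\'evy models, based on independent labels. C\^impean et al.\ (2025) treat deep networks for the heat equation and keep the optimization error as a term in their bound. Becker et al.\ (2022) train the random variables inside a Monte Carlo estimator, so that evaluating the result means running that estimator.

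The closest complexity results come from parametric integration. Heinrich and Sindambiwe (1999) and Heinrich (2001) obtain the order $\epsilon^{-2}$ when the integrand can be sampled exactly and has more than $d/2$ derivatives in $y$. De Angelis, Giles and Reisinger (2024) extend this approach to discretized SDEs, including non-smooth payoffs, and Kirchner et al.\ (2026) refine the theory in Banach spaces. These methods draw on the regularity in $y$ of the individual \emph{samples}, which is limited by the regularity of the payoff.

We prove three theorems.
\begin{itemize}
\item Theorem~\ref{thm-fixed} keeps the networks and the training data of Gerstner et al. All weights are fitted, nothing is assumed about the training, and each of their exponents drops by at least one.
\item Theorem~\ref{thm-main}, the main result, has assumptions on the SDE and the payoff only. It gives the cost $c(d+\epsilon^{-2})$, counting all arithmetic, for elliptic SDEs with measurable payoffs.
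\item Theorem~\ref{thm-lower} shows that this order is optimal, that the parameter conditions for the mean square bound are necessary, and that payoffs of independent paths cannot achieve it.
\end{itemize}
After an example, Section~2 describes the training methods and states the theorems. Sections~3 and~4 discuss extensions and conclude. Appendix~A provides the mathematical background and Appendix~B the proofs.

\subsection{Introductory example}\label{sec-example}

Take a geometric Brownian motion with drift $\mu_0$, volatility $\sigma_0$, initial value $s_0$, maturity $T$ and strike $K$. As in Gerstner et al., these five parameters vary in a compact box on which the last four are positive. The process
\begin{equation}\label{normalize}
X_t=\log S(tT)-(1-t)\log s_0-t\log K,\qquad 0\le t\le1,
\end{equation}
starts at zero. Its drift is $\mu(y)=(\mu_0-\sigma_0^2/2)T+\log(s_0/K)$ and its variance rate is $a(y)=\sigma_0^2T$. A call pays $K(e^{X_1}-1)^+$ and a digital option pays $1_{\{X_1>0\}}$.

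Along a fixed Brownian path, the digital payoff jumps as $y$ varies. Instead, draw one terminal state $x$ from a wide Gaussian density $\bar g$ that does not depend on $y$, and put
\[
Z(y)=\frac{\exp\bigl(-(x-\mu(y))^2/(2a(y))\bigr)}{\sqrt{2\pi a(y)}\;\bar g(x)}\,1_{\{x>0\}}.
\]
This is the familiar likelihood ratio (Glasserman, 2004). It satisfies $\E Z(y)=\bar P(y)$, and each sample is smooth in $y$. Differences of $Z$ between nearby inputs therefore have small variance, and fine details of $\bar P$ can be learned from few samples. We will construct such a $Z$ for state-dependent coefficients, where the density of $X_1$ is unknown.

\section{Neural network training}

The cost $C_\cN$ counts operations on real numbers. Elementary functions, comparisons, and uniform, normal or gamma variates cost one unit each.

\subsection{Fixed structure: error sources and complexity}

Let $\cN_\theta$ be a feedforward network of fixed depth and width with logistic activation. Its weights $\theta$ range over a compact cube $\Theta\subset\R^\nu$. Fix $1\le p\le\infty$ with dual exponent $p'$, and write
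\[
\dist(f)=\min_{\theta\in\Theta}\|f-\cN_\theta\|_{L^p(Y)}.
\]
Constants in this subsection may depend on $d$, $p$, $\Theta$ and the structure. The training rests on the fact that finitely many moments determine such a network stably.

\begin{lemma}\label{lem-moments}
There are polynomials $\chi_1,\dots,\chi_J$ with $\|\chi_i\|_{L^{p'}(Y)}\le1$ such that $\cM f=(\int_Yf\chi_i\dd y)_{i\le J}$ satisfies
\[
\|\cN_\theta-\cN_{\theta'}\|_{L^p}\le\tfrac32\,|\cM\cN_\theta-\cM\cN_{\theta'}|_\infty\qquad\text{for all }\theta,\theta'\in\Theta.
\]
Given $z\in\R^J$ and $0<\delta<1/2$, one can compute at cost $\mathcal O(\delta^{-1})$ weights $\hat\theta\in\Theta$ with
\begin{equation}\label{fit}
|\cM\cN_{\hat\theta}-z|_\infty\le\min_{\theta\in\Theta}|\cM\cN_\theta-z|_\infty+\delta .
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app-networks}. \end{proof}

Grohs and Tr\"odler (2026) study stable sampling of $\tanh$ networks at weights of full rank. Lemma~\ref{lem-moments} needs no rank condition, but gives no bound on $J$.

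The fit \eqref{fit} is a minimum distance estimator in the spirit of Yatracos (1985). Let $f$ be a target with best weights $\theta^*$. By the lemma,
\[
\|\cN_{\hat\theta}-\cN_{\theta^*}\|_{L^p}\le\tfrac32\bigl(2|\cM\cN_{\theta^*}-z|_\infty+\delta\bigr).
\]
Since $|\cM\cN_{\theta^*}-\cM f|_\infty\le\dist(f)$, it follows that
\begin{equation}\label{sources}
\|f-\cN_{\hat\theta}\|_{L^p}\le4\dist(f)+3|z-\cM f|_\infty+\tfrac32\delta .
\end{equation}
The three terms are the approximation, generalization and optimization errors. The second is the error in a fixed number of expectations.

\begin{theorem}\label{thm-fixed}
Let $\bar P\in L^p(Y)$, $\alpha\ge1/2$ and $\beta\ge0$. Suppose that a sample of $\hat Y_l(y)$ costs at most $c_3h_l^{-1}$ and that
\begin{equation}\label{rates}
\|\bar P-\E P_{h_l}\|_{L^p}\le c_1h_l^\alpha,\qquad \E\|\hat Y_l\|_{L^2}^2\le c_2h_l^\beta .
\end{equation}
For every $\epsilon<e^{-1}$, the following can be computed from independent single samples of \eqref{levels} at uniformly distributed inputs:
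\begin{enumerate}
\item[(a)] a sum $\hat\cN=\sum_{l=0}^L\cN_{\theta^l}$, where $L$ is minimal with $c_1h_L^\alpha\le3\epsilon/4$, such that
\[
\bigl(\E\|\bar P-\hat\cN\|_{L^p}^2\bigr)^{1/2}\le4\sum_{l=0}^L\dist(\E\hat Y_l)+\epsilon;
\]
\item[(b)] a single network with $\bigl(\E\|\bar P-\cN_{\hat\theta}\|_{L^p}^2\bigr)^{1/2}\le4\dist(\bar P)+\epsilon$.
\end{enumerate}
With $j=3$ in (a), $j=2$ in (b), and $c$ independent of $\epsilon$, the cost is
\[
C_\cN\le c\begin{cases}\epsilon^{-2},&\beta>1,\\ \epsilon^{-2}|\log\epsilon|^j,&\beta=1,\\ \epsilon^{-2-(1-\beta)/\alpha},&\beta<1.\end{cases}
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app-proof}. \end{proof}

\begin{remark}
The proof of Gerstner et al.\ (2021, Theorem 2.1) takes $p=1$ and allots $\epsilon/\sqrt{32}$ to the sum of the approximation errors. Under that allowance, part (a) with $\epsilon/4$ in place of $\epsilon$ has total error below $\epsilon$. The costs compare as follows.
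\begin{center}
\begin{tabular}{c|c|c}
\hline
$(\alpha,\beta)$&Gerstner et al.&Theorem~\ref{thm-fixed}(a)\\ \hline
$(1,2)$&$\epsilon^{-3}$&$\epsilon^{-2}$\\
$(1,1)$&$\epsilon^{-3}|\log\epsilon|^4$, \ $\epsilon^{-3.5}|\log\epsilon|^4$, \ $\epsilon^{-4}|\log\epsilon|^5$&$\epsilon^{-2}|\log\epsilon|^3$\\
$(1,0)$&$\epsilon^{-5}|\log\epsilon|^4$&$\epsilon^{-3}$\\
$(1/2,0)$&$\epsilon^{-6}|\log\epsilon|^4$&$\epsilon^{-4}$\\ \hline
\end{tabular}
\end{center}
Their assumptions (A3)--(A5) on the training are replaced by bounded weights and the usual multilevel moment bound in \eqref{rates}. Our optimizer is a global search, not gradient descent.
\end{remark}

\subsection{Multilevel training with level-dependent structure}

A fixed structure has positive approximation error for most price maps. To obtain convergence as $\epsilon\to0$, we now let the structure depend on the level and include its size in the cost.

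\subsubsection{Assumptions}

We use the normalization \eqref{normalize}. Thus $X$ is a weak solution in $\R^q$ of
\[
\mathrm dX_t=\mu(t,X_t,y)\dd t+\sigma(t,X_t,y)\dd W_t,\qquad X_0=0,
\]
and $\bar P(y)=\E V(X_1,y)$. Put $a=\sigma\sigma^\top$. Fix $\Lambda\ge1$, $\kappa,r\in(0,1]$, $2\le p<\infty$ and a positive sequence $b=(b_i)_{i\ge1}$. Let $\gamma$ be the normal law $N(0,4\Lambda I)$ on $\R^q$. For a triple $D=(\mu,a,V)$ of Borel functions, define
\[
\|D\|=\max\Bigl\{\sup|\mu|,\ \sup|a|,\ \sup\frac{|a(s,x)-a(t,z)|}{(|s-t|^{1/2}+|x-z|)^\kappa},\ \|V\|_{L^p(\gamma)}\Bigr\},
\]
where matrices carry the operator norm. Let $D(y)$ be the triple at parameter $y$. For $u\subset\{1,\dots,d\}$, the mixed difference of a function $f$ on $Y$ is
\[
\Delta_uf(y,y')=\sum_{v\subset u}(-1)^{|u\setminus v|}f(y'_v,y_{-v}).
\]
Here $(y'_v,y_{-v})$ takes its coordinates in $v$ from $y'$ and the others from $y$. We assume that, for all $y,y'\in Y$ and all $u$, including $u=\emptyset$,
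\begin{align}
a(\cdot,\cdot,y)&\ge\Lambda^{-1}I,\tag{B1}\label{b1}\\
\|\Delta_uD(y,y')\|&\le\Lambda\,|u|!\prod_{i\in u}b_i|y_i-y_i'|^r.\tag{B2}\label{b2}
\end{align}
A weak solution then exists and is unique in law (Stroock and Varadhan, 1979). The weights in \eqref{b2} have the product and order dependent form of Kuo et al.\ (2012). Since $\bar P$ is linear in $V$, the payoff may be divided by a constant to meet \eqref{b2}.

Both options of Section~\ref{sec-example} are covered, with $r=1$ and any $p$. So is a uniformly elliptic local variance surface $a=a_0+\sum_iy_ia_i$ with $\mu=-a/2$ and any bounded measurable payoff, provided the H\"older norms $b_i$ of the $a_i$ are summable.

\subsubsection{Level estimators and training}

The next lemma generalizes the introductory example. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{lemma}\label{lem-Z}
Assume \eqref{b1} and \eqref{b2}. There is a random path with $n+1$ steps, where $\Prob(n=j)=2^{-j-1}$, whose law does not depend on $y$ and which has the following property. From the values of $D(y)$ at its nodes one can compute, in $\mathcal O(1+n)$ operations, a number $Z(y)$ with $\E Z(y)=\bar P(y)$ and
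\[
\|\Delta_uZ(y,y')\|_p\le C^{|u|+1}|u|!\prod_{i\in u}b_i|y_i-y_i'|^r\qquad\text{for all }u,y,y'.
\]
The constant $C$ depends only on $q,\kappa,\Lambda$.
\end{lemma}
\begin{proof} See Appendices~\ref{app-weight} and~\ref{app-mixed}. \end{proof}

The levels now refine $Y$, as in Heinrich's method, and are multi-indices, as in Haji-Ali et al.\ (2016). We use the hierarchical basis of sparse grids (Bungartz and Griebel, 2004). In one variable, its functions $\varphi$ and coefficient functionals $c_\varphi$ are as follows.
\begin{itemize}
\item Level $0$ has $\varphi=1$ and $c_\varphi(f)=f(0)$.
\item Level $1$ has $\varphi(y)=y$ and $c_\varphi(f)=f(1)-f(0)$.
\item Level $l\ge2$ has $h=2^{1-l}$ and, for each odd multiple $\xi\in(0,1)$ of $h$, the hat $\varphi(y)=(1-|y-\xi|/h)^+$ with $c_\varphi(f)=f(\xi)-\frac12f(\xi-h)-\frac12f(\xi+h)$.
\end{itemize}
For $l\in\mathbb N_0^d$, let $\Phi_l$ be the set of tensor products of these functions, with the tensor product functionals. Write
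\[
u=u(l)=\{i:l_i>0\},\qquad k=k(l)=|u|,\qquad |l|=\sum_il_i,\qquad b_u=\prod_{i\in u}b_i.
\]
The functions in $\Phi_l$ take values in $[0,1]$, and at most one is nonzero at any point. Moreover,
\begin{equation}\label{Rl}
|\Phi_l|\le2^{|l|},\qquad R_l:=\Bigl(\int_Y\varphi^2\dd y\Bigr)^{-1}=3^k|\Phi_l|\quad(\varphi\in\Phi_l).
\end{equation}
The network and the level estimator on level $l$ are
\[
\cN_l(y)=\sum_{\varphi\in\Phi_l}\theta_\varphi\varphi(y),\qquad \hat Z_l(y)=\sum_{\varphi\in\Phi_l}c_\varphi(Z)\varphi(y).
\]
Thus $\cN_l$ consists of a prescribed ReLU layer, a layer of product units and trainable output weights; compare Montanelli and Du (2019). One label $\hat Z_l(y)$ needs at most $3^k$ values of $Z$, all on the same path and at inputs that vanish outside $u$.

Choose probabilities $\lambda_l>0$ with $\sum_l\lambda_l\le1$. Start with all weights $\theta_\varphi$ and all counters $K_l$ equal to zero, and repeat the following step $N$ times.
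\begin{enumerate}
\item Draw level $l$ with probability $\lambda_l$. With the remaining probability, skip the step.
\item Draw a uniform input $y$ and an independent path, and compute $\hat Z_l(y)$.
\item Increase $K_l$ by one and take a gradient step for the loss $\frac12(\cN_l(y)-\hat Z_l(y))^2$:
\begin{equation}\label{sgd}
\theta_\varphi\leftarrow\theta_\varphi-\frac{R_l}{K_l+R_l}\bigl(\cN_l(y)-\hat Z_l(y)\bigr)\varphi(y),\qquad\varphi\in\Phi_l.
\end{equation}
\end{enumerate}
The output is the finite sum
\begin{equation}\label{output}
\hat\cN=\sum_{l:\,K_l>0}\frac{K_l+R_l}{N\lambda_l}\,\cN_l .
\end{equation}
If a preset cost budget is exhausted first, we stop and return zero. Drawing the level at random follows Rhee and Glynn (2015).

A step uses only the coordinates of $y$ in $u$ and changes at most one weight. Weights that have been changed are stored in a trie, with access cost $\mathcal O(1+|l|)$. We charge $\mathcal O(1+k)$ for evaluating $\mu$, $a$ or $V$ at an input with at most $k$ nonzero coordinates. This is the cost for affine families, and it is no restriction when $d$ is fixed.

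\subsubsection{Error decomposition}

Ignore the budget for the moment. Let $l_j,y_j,Z_j$ be the draws in step $j$, and let $\cF_j$ be generated by the first $j$ steps. Disjointness of the supports gives $(\cN_l-\hat Z_l)\varphi=(\theta_\varphi-c_\varphi(Z))\varphi^2$. Hence step $j$ increases $(K_l+R_l)\theta_\varphi$ by
\begin{equation}\label{increment}
g_{j,\varphi}=1_{\{l_j=l\}}\Bigl[\theta_\varphi+R_l\varphi(y_j)^2\bigl(c_\varphi(Z_j)-\theta_\varphi\bigr)\Bigr],
\end{equation}
where $\theta_\varphi$ is the weight before the step. Since $\E R_l\varphi(y_j)^2=1$, this weight cancels in the conditional mean:
\[
\E[g_{j,\varphi}\mid\cF_{j-1}]=\lambda_lc_\varphi(\bar P).
\]
The hierarchical expansion of $\bar P$ converges absolutely and uniformly (see Appendix~\ref{app-proof}), so
\begin{equation}\label{decomposition}
\hat\cN-\bar P=\sum_l\sum_{\varphi\in\Phi_l}\frac{\varphi}{N\lambda_l}\sum_{j=1}^N\bigl(g_{j,\varphi}-\E[g_{j,\varphi}\mid\cF_{j-1}]\bigr).
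\end{equation}
The trained network is therefore unbiased. Its whole error, including the effect of stopping after finitely many steps, is a sum of martingale differences.

\subsubsection{Complexity theorem}

\begin{theorem}\label{thm-main}
Assume \eqref{b1} and \eqref{b2}. Let $d\ge1$ and $\epsilon<e^{-1}$. In each of the cases (a) and (b), the numbers $\lambda_l$, $N$ and the budget can be chosen, without knowledge of $D$, such that
\[
C_\cN\le c\,(d+\epsilon^{-2})
\]
and the stated error bound holds. The constant $c$ depends only on $q,\kappa,\Lambda,p,r$ and the sequence $b$.
\begin{enumerate}
\item[(a)] If $r>1/2$ and $\sum_ib_i<\infty$, then
\[
\E\|\bar P-\hat\cN\|_{L^2}^2\le\sup_{y\in Y}\E|\bar P(y)-\hat\cN(y)|^2\le\epsilon^2 .
\]
\item[(b)] If $r>1/2+1/p$ and $\sum_ib_i^{2/3}<\infty$, and levels with $N\lambda_l<R_l$ are left out of \eqref{output}, then
\[
\E\sup_{y\in Y}|\bar P(y)-\hat\cN(y)|^2\le\epsilon^2 .
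\]
\end{enumerate}
For fixed $d$, one evaluation of $\hat\cN$ has expected cost $\mathcal O(|\log\epsilon|^{d+1})$. In case (a), if $\sum_ib_i^s<\infty$ for some $s<1$, this cost is also $\mathcal O(\epsilon^{-2s})$ uniformly in $d$.
\end{theorem}
\begin{proof} See Appendix~\ref{app-proof}. \end{proof}

The term $d$ only pays for setting up the sampler of the levels. For fixed $d$ the summability conditions are void, since the $b_i$ with $i>d$ can be chosen freely.

\subsubsection{Optimality}

For each $d$, fix any coefficients $\mu,a$ that satisfy \eqref{b1} and \eqref{b2} with $V=0$. Call a payoff \emph{admissible} if \eqref{b2} holds for it. Consider all randomized algorithms that use $N$ adaptively chosen values $V(x_j,y_j)$ and return a function on $Y$. All other operations are free, including solving the SDE exactly. Let $e_2(N,d)$ and $e_\infty(N,d)$ be the smallest achievable root mean square errors in $L^2(Y)$ and in the supremum norm, in the worst case over admissible payoffs.

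Call an algorithm \emph{single-use} if it draws its points without looking at $V$ and the states $x_1,\dots,x_N$ are almost surely distinct. Training on payoffs of independent paths is of this kind, with any network, optimizer or number of time levels, once identical queries are merged. So are methods with common Brownian paths, whenever different inputs lead to different terminal states.

\begin{theorem}\label{thm-lower}
Put $\ell_2(d)=\liminf_{N\to\infty}\sqrt N\,e_2(N,d)$, and define $\ell_\infty(d)$ likewise.
\begin{enumerate}
\item[(a)] Always $\ell_2(d)>0$. If $r\le1/2$, then $\ell_2(d)=\infty$.
\item[(b)] If $\sum_ib_i=\infty$, then $\sup_d\ell_2(d)=\infty$. If $\sum_ib_i^{2/3}=\infty$, then $\sup_d\ell_\infty(d)=\infty$.
\item[(c)] A single-use algorithm has worst-case $L^2$ error at least $cN^{-r/(2r+1)}$. If $b_i=i^{-1/s}$ with $0<s<1$ and $d\ge N^{s/2}$, this error is also at least $cN^{-(2-s)/4}$. Here $c>0$ is independent of $N$ and $d$.
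\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app-proof}. \end{proof}

\begin{remark}
Together, Theorems~\ref{thm-main} and~\ref{thm-lower} show that the cost $c(d+\epsilon^{-2})$ is attainable in $L^2$ \emph{if and only if} $r>1/2$ and $\sum_ib_i<\infty$. For $r>1/2+1/p$, it is attainable in the supremum norm if and only if $\sum_ib_i^{2/3}<\infty$. Single-use algorithms need at least of order $\epsilon^{-2-1/r}\ge\epsilon^{-3}$ payoff values, which is the regression rate of Stone (1982). In high dimension they may need $\epsilon^{-4/(2-s)}$, and this exponent tends to $4$ as $s\uparrow1$.
\end{remark}

\section{Extensions}

\subsection{Other activations and optimizers}
The proof of Theorem~\ref{thm-fixed} applies verbatim to every real-analytic activation. It is an asymptotic statement, since it gives no bound on $J$ or on the constants in terms of the structure. Theorem~\ref{thm-main} uses an explicit gradient method, but prescribes the hidden layers. We do not prove the order $\epsilon^{-2}$ for gradient descent on all layers of a dense network.

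\subsection{Other models}
The substitution \eqref{normalize} also applies to local volatility models. It moves $s_0$, $K$ and $T$ into the arguments of the coefficients, so \eqref{b2} then asks for correspondingly more regularity of the volatility in time and state. Degenerate diffusions are covered only by Theorem~\ref{thm-fixed}. The constant in Theorem~\ref{thm-main} is independent of the number $d$ of parameters, but our bound for it grows rapidly with the state dimension $q$.

\section{Conclusion}

Multilevel Monte Carlo learning can be carried out at cost $\mathcal O(\epsilon^{-2})$ without hypotheses on the training process. For a fixed structure, the reason is that finitely many expectations determine the network. For elliptic SDEs, one reweighted path serves several inputs and inherits the parameter regularity of the data, however rough the payoff is in the state. In that setting we have determined exactly when learning all prices has the same order of cost as computing one.

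\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item P.~Andersson and A.~Kohatsu-Higa. Unbiased simulation of stochastic differential equations using parametrix expansions. \emph{Bernoulli} 23, 2017.
\item V.~Bally and A.~Kohatsu-Higa. A probabilistic interpretation of the parametrix method. \emph{Ann. Appl. Probab.} 25, 2015.
\item R.~Bass and E.~Perkins. A new technique for proving uniqueness for martingale problems. \emph{Ast\'erisque} 327, 2009.
\item S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2006.
\item C.~Beck, S.~Becker, P.~Grohs, N.~Jaafari and A.~Jentzen. Solving the Kolmogorov PDE by means of deep learning. arXiv:1806.00421, 2018.
\item S.~Becker, A.~Jentzen, M.~M\"uller and P.~von Wurstemberger. Learning the random variables in Monte Carlo simulations with stochastic gradient descent. arXiv:2202.02717, 2022.
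\item H.-J.~Bungartz and M.~Griebel. Sparse grids. \emph{Acta Numer.} 13, 2004.
\item D.~Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\item I.~C\^impean, T.~Do, L.~Gonon, A.~Jentzen and I.~Popescu. Error analysis for the deep Kolmogorov method. arXiv:2508.17167, 2025.
\item A.~Cohen, R.~DeVore and C.~Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. \emph{Anal. Appl.} 9, 2011.
\item F.~De Angelis, M.~Giles and C.~Reisinger. SDE numerical analysis for multilevel function approximation. Talk at MCQMC, Waterloo, 2024.
\item J.-P.~Fran\c{c}oise and Y.~Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. \emph{J. Funct. Anal.} 146, 1997.
\item T.~Gerstner, B.~Harrach, D.~Roth and M.~Simon. Multilevel Monte Carlo learning. arXiv:2102.08734, 2021.
\item M.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
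\item R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\item P.~Glasserman. \emph{Monte Carlo Methods in Financial Engineering}. Springer, 2004.
\item L.~Gonon. Random feature neural networks learn Black--Scholes type PDEs without curse of dimensionality. \emph{J. Mach. Learn. Res.} 24(189), 2023.
\item P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of $\tanh$ networks. arXiv:2611.25867, 2026.
\item A.-L.~Haji-Ali, F.~Nobile and R.~Tempone. Multi-index Monte Carlo: when sparsity meets sampling. \emph{Numer. Math.} 132, 2016.
\item S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, LNCS 2179, 2001.
\item S.~Heinrich and E.~Sindambiwe. Monte Carlo complexity of parametric integration. \emph{J. Complexity} 15, 1999.
\item K.~Kirchner, F.~Nobile, C.~Schwab and T.~Vanzan. Optimized multilevel Monte Carlo methods in Banach spaces. arXiv:2605.24620, 2026.
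\item F.~Kuo, C.~Schwab and I.~Sloan. Quasi-Monte Carlo finite element methods for a class of elliptic partial differential equations with random coefficients. \emph{SIAM J. Numer. Anal.} 50, 2012.
\item H.~Montanelli and Q.~Du. New error bounds for deep ReLU networks using sparse grids. \emph{SIAM J. Math. Data Sci.} 1, 2019.
\item R.~Narasimhan. \emph{Introduction to the Theory of Analytic Spaces}. Springer, 1966.
\item C.-H.~Rhee and P.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
\item C.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\item D.~Stroock and S.~Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\item W.~Wagner. Unbiased Monte Carlo estimators for functionals of weak solutions of stochastic differential equations. \emph{Stochastics} 28, 1989.
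\end{list}}

\appendix
\section{Mathematical background}

\subsection{Network moments and optimization}\label{app-networks}

We prove Lemma~\ref{lem-moments}. Obtaining uniform inequalities for an analytic family from a finitely generated ideal is an idea of Bautin; see Fran\c{c}oise and Yomdin (1997).

\emph{An inverse inequality.} Let $E$ be the Sobolev space $H^d(Y)$, which embeds compactly in $C(Y)$. For $w=(\theta,\theta')$ put $F(w)=\cN_\theta-\cN_{\theta'}$. The network is jointly analytic in weights and input, and $Y$ is compact. Hence $f_g(w)=\langle F(w),g\rangle_E$ is real-analytic on $\R^{2\nu}$ for every $g\in E$.

Fix $w_0$. The ring of real-analytic germs at $w_0$ is Noetherian (Narasimhan, 1966). The ideal generated by all $f_g$ is therefore generated by finitely many of them, say $f_{g_1},\dots,f_{g_n}$. Consequently the sets
\[
E_j=\Bigl\{g\in E:\ |f_g(w)|\le j\sum_{i\le n}|f_{g_i}(w)|\ \text{ whenever }|w-w_0|\le1/j\Bigr\},\qquad j\in\mathbb N,
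\]
cover $E$. They are closed, convex and symmetric, so by Baire's theorem one of them contains a ball around zero. Taking the supremum over this ball gives
\begin{equation}\label{finite}
\|F(w)\|_E\le C\sum_{i\le n}|\langle F(w),g_i\rangle_E|
\end{equation}
near $w_0$. By compactness, \eqref{finite} holds on all of $\Theta^2$ with a larger constant and a larger finite family.

The functionals $f\mapsto\int f\chi$ with polynomial $\chi$ separate the points of the Hilbert space $E$, so they are dense in its dual. Approximate each $\langle\cdot,g_i\rangle_E$ by one of them to within $1/(2nC)$, and absorb the errors in the left side of \eqref{finite}. We obtain
\[
\|F(w)\|_E\le C'\|F(w)\|_{L^1},\qquad w\in\Theta^2.
\]

\emph{The moments.} The functions $F(w)/\|F(w)\|_{L^p}$ with $F(w)\ne0$ are thus bounded in $E$, and their closure in $C(Y)$ is compact. Each $f$ in this closure has $\|f\|_{L^p}=1$. By duality and density, some polynomial $\chi$ satisfies $\|\chi\|_{L^{p'}}\le1$ and $\int f\chi>2/3$. This is an open condition on $f$, so finitely many polynomials suffice.

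\emph{The fit.} The map $m(\theta)=\cM\cN_\theta$ is smooth. Divide $\Theta$ into $\mathcal O(\delta^{-1/2})$ cubes whose side is a small multiple of $\delta^{1/(2\nu)}$. On each cube, interpolate $m$ by a tensor polynomial of degree $2\nu$ in each variable. A composite Gauss rule of order at least $2d$ gives each nodal value to within a small multiple of $\delta$, using $\mathcal O(\delta^{-1/2})$ network evaluations. At total cost $\mathcal O(\delta^{-1})$, we obtain on each cube a polynomial $\tilde m$ with $|\tilde m-m|_\infty\le\delta/4$.

For a cube $Q$ and a number $s$, consider the statement ``some $\theta\in Q$ has $|\tilde m(\theta)-z|_\infty\le s$''. By the Tarski--Seidenberg theorem (Basu et al., 2006), it is equivalent to a fixed Boolean combination of polynomial inequalities in $s$, $z$, the corners of $Q$ and the coefficients of $\tilde m$. It can therefore be decided in $\mathcal O(1)$ operations.

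On each cube, the least valid $s$ lies within a constant of $|z|_\infty$. Bisection finds a valid $s$ within $\delta/4$ of it in $\mathcal O(|\log\delta|)$ steps. Select the cube with the smallest result, so that $s\le\min_\Theta|m-z|_\infty+\delta/2$. Subdivide this cube repeatedly, always keeping a subcube on which the statement holds, until $m$ varies by at most $\delta/4$ on it. This takes $\mathcal O(|\log\delta|)$ steps, and every point of the final cube satisfies \eqref{fit}. \qed

\subsection{A bounded holomorphic path weight}\label{app-weight}

Unbiased estimators based on the parametrix expansion are due to Wagner (1989) and Bally and Kohatsu-Higa (2015). Andersson and Kohatsu-Higa (2017) control their variance by importance sampling of the time steps. We need a version in which the path does not depend on the coefficients and the weight stays bounded for complex coefficients.

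Let $\cD$ be the convex set of real triples with $\|D\|\le\Lambda$ and symmetric $a\ge\Lambda^{-1}I$. Put $\delta_0=1/(4\Lambda^3)$. Let $\cD^*$ be the set of complex triples with $a=a^\top$ at distance less than $\delta_0$ from $\cD$. The Gaussian kernel
\[
g_A(z)=(2\pi)^{-q/2}(\det A)^{-1/2}e^{-z^\top A^{-1}z/2}
\]
extends holomorphically to the convex set of complex symmetric $A$ with positive definite real part. Write $\bar g_\tau=g_{4\Lambda\tau I}$, and for $0\le s<t\le1$ define
\begin{align*}
F(s,x;t,z)&=g_{(t-s)a(t,z)}(z-x),\\
H(s,x;t,z)&=\tfrac12\operatorname{tr}\bigl[(a(s,x)-a(t,z))\nabla_x^2F\bigr]+\mu(s,x)^\top\nabla_xF .
\end{align*}

The path is sampled as follows. Draw $n$ with $\Prob(n=j)=2^{-j-1}$. Draw step lengths $\tau_0,\dots,\tau_n$ with sum one from the Dirichlet density
\[
f_n=\frac{\Gamma(1+n\kappa/2)}{\Gamma(\kappa/2)^n}\prod_{i=1}^n\tau_i^{\kappa/2-1}.
\]
Set $t_0=0$, $x_0=0$ and $t_{i+1}=t_i+\tau_i$, and draw independent increments $x_{i+1}-x_i$ with densities $\bar g_{\tau_i}$. Then $t_{n+1}=1$, and $x_{n+1}$ has law $\gamma$. Define
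\[
G(D)=\frac{2^{n+1}}{f_n}\,\frac{F(0,0;t_1,x_1)}{\bar g_{\tau_0}(x_1)}\prod_{i=1}^n\frac{H(t_i,x_i;t_{i+1},x_{i+1})}{\bar g_{\tau_i}(x_{i+1}-x_i)},\qquad Z[D]=G(D)\,V(x_{n+1}),
\]
and put $Z(y)=Z[D(y)]$. This takes $\mathcal O(1+n)$ operations. For a fixed path, $Z[D]$ is a holomorphic function of finitely many values of $D\in\cD^*$.

\begin{lemma}\label{lem-weight}
There is a constant $C_*=C_*(q,\kappa,\Lambda)$ such that $|G(D)|\le C_*$ for all paths and all $D\in\cD^*$. For $D\in\cD$, the law of $X_1$ is bounded by $C_*\gamma$, and $\E Z[D]=\E V(X_1)$.
\end{lemma}
\begin{proof}
Let $\Lambda^{-1}I\le A_0\le\Lambda I$ and $|A-A_0|<\delta_0$. Then $|A^{-1}|\le2\Lambda$ and $|A^{-1}-A_0^{-1}|\le1/(2\Lambda)$. Hence $|\det A|^{-1}\le(2\Lambda)^q$ and $\operatorname{Re}z^\top A^{-1}z\ge|z|^2/(2\Lambda)$ for real $z$. With $\tau=t-s$ and $j=0,1,2$, this gives
\[
|\nabla_x^jF|\le C\tau^{-(q+j)/2}\bigl(1+|z-x|^2/\tau\bigr)^{j/2}e^{-|z-x|^2/(4\Lambda\tau)}.
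\]
Now use the H\"older bound on $a$, the bound on $\mu$, and $\tau^{-1/2}\le\tau^{\kappa/2-1}$. Half of the exponent absorbs the polynomial factors, so
\begin{equation}\label{kernel}
|F|\le C\bar g_\tau(z-x),\qquad|H|\le C\tau^{\kappa/2-1}\bar g_\tau(z-x).
\end{equation}
Thus $|G|\le(2C)^{n+1}\Gamma(\kappa/2)^n/\Gamma(1+n\kappa/2)$, which is bounded in $n$.

For unbiasedness we freeze the coefficients at the terminal point, as in Bass and Perkins (2009). Let $D\in\cD$, let $f$ be bounded and Lipschitz, and put $U(s,x)=\int F(s,x;t,z)f(z)\dd z$. The mean value theorem in the covariance matrix gives
\[
|F-g_{\tau a(t,x)}(z-x)|\le C\tau^{\kappa/2}\bar g_\tau(z-x).
\]
So $U(s,\cdot)\to f$ uniformly as $s\uparrow t$. If $\mathcal L_s$ is the generator of $X$, then $(\partial_s+\mathcal L_s)F=H$. Apply It\^o's formula to $U(s,X_s)$ on $[0,t']$, where $U$ has bounded derivatives, and let $t'\uparrow t$. By \eqref{kernel},
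\begin{equation}\label{duhamel}
\E f(X_t)=\int F(0,0;t,z)f(z)\dd z+\int_0^t\E\int H(s,X_s;t,z)f(z)\dd z\dd s .
\end{equation}
Both sides integrate $f$ against finite signed measures, so \eqref{duhamel} holds for all bounded Borel $f$.

Take $t=1$, apply \eqref{duhamel} at time $s$ to the function $x\mapsto\int H(s,x;1,z)f(z)\dd z$, and iterate. The remainder with $j$ factors $H$ is at most $\sup|f|\,C^j\Gamma(\kappa/2)^j/\Gamma(1+j\kappa/2)$, which tends to zero. By the definition of $G$, the term with one factor $F$ and $j$ factors $H$ equals $\E[1_{\{n=j\}}Gf(x_{n+1})]$. Therefore $\E f(X_1)=\E[Gf(x_{n+1})]$. This bounds the law of $X_1$ by $C_*\gamma$, and the identity extends to $f\in L^1(\gamma)$ by dominated convergence.
\end{proof}

\subsection{Regularity in the parameters}\label{app-mixed}

It remains to prove the difference bound in Lemma~\ref{lem-Z}. We use Cauchy estimates, as Cohen et al.\ (2011) do for parametric PDEs. Since $D(y)$ is only H\"older continuous, we apply them to an interpolant.

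Lemma~\ref{lem-weight} gives $\|Z[D]\|_p\le2\Lambda C_*$ on $\cD^*$, which settles the case $u=\emptyset$. Let $k=|u|\ge1$ and $\eta_i=b_i|y_i-y'_i|^r$. We may assume that $\eta_i>0$ for all $i\in u$, since otherwise the difference vanishes. For $z\in\mathbb C^u$ define
\[
\tilde D(z)=\sum_{v\subset u}\ \prod_{i\in v}z_i\prod_{i\in u\setminus v}(1-z_i)\;D(y'_v,y_{-v}).
\]
Let $z\in[0,1]^u$. Then $\tilde D(z)\in\cD$ by convexity. The mixed derivative $\partial_v\tilde D(z)$ is a convex combination of differences $\Delta_vD$, so its norm is at most $\Lambda|v|!\prod_{i\in v}\eta_i$.

Put $\tau=\delta_0/(3\Lambda)$ and let $|\zeta_i|\le\tau/(k\eta_i)$ for $i\in u$. The Taylor expansion of the multi-affine map $\tilde D$ gives
\[
\|\tilde D(z+\zeta)-\tilde D(z)\|\le\Lambda\sum_{j=1}^k\binom kj\,j!\,(\tau/k)^j\le\frac{\Lambda\tau}{1-\tau}<\delta_0.
\]
So $\tilde D$ maps this polydisc into $\cD^*$. Cauchy's formula for each path, followed by Minkowski's inequality, yields
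\[
\bigl\|\partial_uZ[\tilde D(z)]\bigr\|_p\le2\Lambda C_*(k/\tau)^k\prod_{i\in u}\eta_i .
\]
Finally, $\Delta_uZ(y,y')=\int_{[0,1]^u}\partial_uZ[\tilde D(z)]\dd z$ and $k^k\le e^kk!$. \qed

\subsection{Sampling the levels}

Let $w$ be a positive summable sequence. Since $\sum_{|u|=k}w_u\le\|w\|_1^k/k!$, we have for all $B,\eta,s>0$ and all $d$
\begin{equation}\label{sum}
\sum_{l\in\mathbb N_0^d}B^k(k!)^sw_u2^{-\eta|l|}\le\sum_{k=0}^\infty(k!)^{s-1}\Bigl(\frac{B\|w\|_1}{2^\eta-1}\Bigr)^k .
\end{equation}
The right side is finite if $s<1$, or if $s=1$ and $B$ is small enough.

\begin{lemma}\label{lem-sampler}
For $A,\varrho>0$ there are level probabilities with
\[
C^{-1}A^k\le\frac{\lambda_l}{k!\,w_u2^{-\varrho|l|}}\le C(2A)^k .
\]
After a set-up of cost $\mathcal O(d)$, the costs of the training steps are bounded by i.i.d.\ variables with second moment at most $C$. The constant $C$ does not depend on $d$ or $l$.
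\end{lemma}
\begin{proof}
Put $A'=32A/(2^\varrho-1)$ and choose $i_0$ with $A'\sum_{i>i_0}w_i\le1$. Include each $i\le\min(i_0,d)$ in $u$ independently with probability $1/2$. Draw $m\ge0$ with probability $\frac{15}{16}16^{-m}$. Then make $m$ independent draws, each of which returns $i\in(i_0,d]$ with probability $A'w_i$ and fails otherwise. Skip the step if a draw fails or an index is repeated. Otherwise add the $m$ indices to $u$, and draw $l_i\ge1$ for $i\in u$ independently with probability $(2^\varrho-1)2^{-\varrho l_i}$. Then
\[
\lambda_l=\tfrac{15}{16}\,2^{-\min(i_0,d)}\,m!\,(2A)^m(2^\varrho-1)^{k-m}\,2^{-\varrho|l|}\prod_{i\in u,\ i>i_0}w_i .
\]
We have $0\le k-m\le i_0$, hence $m!\le k!\le2^k\,i_0!\,m!$. This gives both bounds.

An alias table, built in $\mathcal O(d)$ operations, makes each index draw cost $\mathcal O(1)$. Since $k\le|l|$, a step costs at most $C3^m(1+|l|)(1+n)$, where $l=0$ for a skipped step. The variables $m$, $l_i$ and $n$ are geometric and $3^2<16$, so the second moment is bounded uniformly in $d$.
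\end{proof}

\subsection{An information inequality}

The following is a variant of the van Trees inequality (Gill and Levit, 1995).

\begin{lemma}\label{lem-trees}
Let $\vartheta\in\R^m$ have i.i.d.\ coordinates with a smooth, compactly supported density of finite Fisher information $I_0$. Suppose that we observe $O_j=\langle\vartheta,e_j\rangle+\zeta_j$ for $j\le N$. Here $e_j$ is a bounded function of the earlier observations and an independent seed, and $\zeta_j$ is standard normal given $\vartheta$, the seed and the past. Then every estimator $\hat\vartheta$ satisfies
\[
\E|\hat\vartheta_i-\vartheta_i|\ge\frac1{2\sqrt{I_i}},\qquad I_i=I_0+\E\sum_{j\le N}e_{j,i}^2 .
\]
\end{lemma}
\begin{proof}
The logarithmic derivative $S_i$ of the joint density with respect to $\vartheta_i$ equals the score of the prior plus $\sum_j\zeta_je_{j,i}$. These terms are orthogonal, so $\E S_i^2=I_i$. Let $h$ be truncation to $[-s,s]$. Integration by parts in $\vartheta_i$ gives
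\[
\Prob(|\hat\vartheta_i-\vartheta_i|<s)=\E[h(\hat\vartheta_i-\vartheta_i)S_i]\le s\sqrt{I_i}.
\]
Now integrate the complementary probability over $0<s<I_i^{-1/2}$.
\end{proof}

\section{Proofs}\label{app-proof}

\begin{proof}[Proof of Theorem~\ref{thm-fixed}]
Let $z_l\in\R^J$ be the mean of $M_l$ independent copies of $(\chi_i(y)\hat Y_l(y))_{i\le J}$, with $y$ uniform on $Y$. The $\chi_i$ are bounded, so
\[
\E z_l=\cM\E\hat Y_l,\qquad\E|z_l-\E z_l|^2\le Ch_l^\beta/M_l .
\]
In case (b), let $L$ be minimal with $c_1h_L^\alpha\le\epsilon/4$. In both cases put
\[
\Sigma=\sum_{l=0}^Lh_l^{(\beta-1)/j},\qquad M_l=\bigl\lceil C_0\epsilon^{-2}\Sigma^{j-1}h_l^{1+(\beta-1)/j}\bigr\rceil,\qquad\delta=\frac{\epsilon}{12(L+1)}.
\]

(a) Fit $\cN_{\theta^l}$ to $z_l$ by \eqref{fit}. We have $\sum_l(h_l^\beta/M_l)^{1/2}\le\epsilon/\sqrt{C_0}$. Apply \eqref{sources} with $f=\E\hat Y_l$, sum over $l$, and use Minkowski's inequality. For large $C_0$, the generalization errors contribute at most $\epsilon/8$. The optimization errors contribute $\epsilon/8$ and the discretization at most $3\epsilon/4$.

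(b) Fit one network to $z=\sum_lz_l$. By independence, $\E|z-\E z|^2\le C\sum_lh_l^\beta/M_l\le C\epsilon^2/C_0$. Also $|\E z-\cM\bar P|_\infty\le\epsilon/4$. For large $C_0$, the claim follows from \eqref{sources} with $f=\bar P$.

In both cases sampling costs at most $C\sum_lM_lh_l^{-1}\le C(\epsilon^{-2}\Sigma^j+h_L^{-1})$, and fitting costs $\mathcal O((L+1)^2\epsilon^{-1})$. We have $L=\mathcal O(|\log\epsilon|)$ and $h_L^{-1}=\mathcal O(\epsilon^{-1/\alpha})=\mathcal O(\epsilon^{-2})$. Finally, $\Sigma^j$ is of order $1$, $(L+1)^j$ or $h_L^{\beta-1}$ for $\beta>1$, $\beta=1$ or $\beta<1$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Unless stated otherwise, constants are independent of $d$. We first run the training without a budget.

\emph{Coefficients.} For $\varphi\in\Phi_l$, the functional $c_\varphi$ is a combination of mixed differences $\Delta_u$ with increments $2^{1-l_i}$, and the absolute values of its weights sum to one. Lemma~\ref{lem-Z} gives
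\[
|c_\varphi(\bar P)|\le\|c_\varphi(Z)\|_p\le v_l:=C_1^{k+1}k!\,b_u2^{-r|l|}.
\]
It also shows that $\bar P$ is continuous. The partial sums of its hierarchical expansion over $\max_il_i\le L$ are piecewise multilinear interpolants, so they converge uniformly to $\bar P$. The convergence is absolute because $\sum_lv_l<\infty$ for finite $d$. This justifies \eqref{decomposition}.

\emph{Moments of the increments.} The update \eqref{sgd} replaces $\theta_\varphi$ by $(1-\omega)\theta_\varphi+\omega c_\varphi(Z_j)$, where $\omega=R_l\varphi(y_j)^2/(K_l+R_l)\in[0,1]$. Thus $\theta_\varphi$ is always a convex combination of zero and of earlier values $c_\varphi(Z_j)$. The coefficients depend only on the levels and inputs, which are independent of the paths. Jensen's inequality gives $\|\theta_\varphi\|_p\le v_l$ at all times.

For $m\in\{2,p\}$ we have $\E(R_l\varphi(y_j)^2)^m\le R_l^{m-1}$. Since $R_l\ge1$, \eqref{increment} implies
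\begin{equation}\label{gmoment}
\E\bigl[|g_{j,\varphi}|^m\mid\cF_{j-1}\bigr]\le C\lambda_lR_l^{m-1}\bigl(|\theta_\varphi|^m+v_l^m\bigr).
\end{equation}

(a) Fix $y$ and put $\xi_j=\sum_l\lambda_l^{-1}\sum_{\varphi\in\Phi_l}g_{j,\varphi}\varphi(y)$. Then $\hat\cN(y)=N^{-1}\sum_j\xi_j$ and $\E[\xi_j\mid\cF_{j-1}]=\bar P(y)$. At most one term of $\xi_j$ is nonzero. Orthogonality of martingale differences and \eqref{gmoment} give
\[
\E|\hat\cN(y)-\bar P(y)|^2\le\frac1{N^2}\sum_{j=1}^N\E\xi_j^2\le\frac CN\sum_l\frac{R_lv_l^2}{\lambda_l}.
\]
Use Lemma~\ref{lem-sampler} with $w=b$ and $\varrho=r-1/2$. By \eqref{Rl},
\[
R_lv_l^2/\lambda_l\le C\,(3C_1^2/A)^k\,k!\,b_u2^{-\varrho|l|}.
\]
The constant $C_1$ does not depend on $A$. For $A$ large, \eqref{sum} bounds the sum over $l$ uniformly in $d$. The mean square error is therefore at most $C/N$.

(b) Burkholder's inequality (1973, Theorem 21.1) states that martingale differences $d_j$ satisfy, for $p\ge2$,
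\[
\Bigl\|\sum_jd_j\Bigr\|_p\le C_p\Bigl\|\sum_j\E[d_j^2\mid\cF_{j-1}]\Bigr\|_{p/2}^{1/2}+C_p\Bigl(\sum_j\|d_j\|_p^p\Bigr)^{1/p}.
\]
Put $x_l=R_l/(N\lambda_l)$. By \eqref{gmoment}, the coefficient of $\varphi$ in \eqref{decomposition} has $L^p$ norm at most $Cv_l(x_l^{1/2}+x_l^{1-1/p})$. On retained levels $x_l\le1$, so this is at most $Cv_lx_l^{1/2}$. On discarded levels $x_l>1$, and the error in the coefficient is $|c_\varphi(\bar P)|\le v_l\le v_lx_l^{1/2}$.

The supremum of the error on one level is its largest coefficient in absolute value. Bounding this maximum by the $\ell^p$ norm of the coefficients, we find
\[
\Bigl\|\sup_Y|\hat\cN-\bar P|\Bigr\|_p\le\frac C{\sqrt N}\sum_l|\Phi_l|^{1/p}v_l\Bigl(\frac{R_l}{\lambda_l}\Bigr)^{1/2}.
\]
Use Lemma~\ref{lem-sampler} with $w_i=b_i^{2/3}$, $\varrho=r-1/2-1/p$ and $A=1$. The term of level $l$ is at most $C(3C_1^2)^{k/2}(k!)^{1/2}w_u2^{-\varrho|l|/2}$. By \eqref{sum}, the mean square error is again at most $C/N$.

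\emph{Training cost.} By Lemma~\ref{lem-sampler} and Chebyshev's inequality, there is a constant $C_2$ such that the $N$ steps cost more than $C_2N$ with probability at most $C/N$. Take $C_2N$ as the budget for the steps. Since $\sup|\bar P|\le C_*\Lambda$, returning zero on this event adds $\mathcal O(1/N)$ to either mean square error. Choosing $N=\lceil C\epsilon^{-2}\rceil$ and adding the set-up proves the error and cost bounds.

\emph{Evaluation cost.} At most one neuron per visited level is active at a given input. The expected cost is thus at most
\[
C\sum_l(1+|l|)\min(1,N\lambda_l).
\]
For fixed $d$ we have $\lambda_l\le C_d2^{-\varrho|l|}$, which gives $\mathcal O((\log N)^{d+1})$. In case (a), we may instead use $\min(1,N\lambda_l)\le(N\lambda_l)^s$ and $1+|l|\le C2^{s\varrho|l|/2}$. The upper bound in Lemma~\ref{lem-sampler} and \eqref{sum} with $w_i=b_i^s$ then give $\mathcal O(N^s)$.
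\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Partition $\R^q$ into $M$ cells $Q$ of equal $\gamma$-measure, using products of dyadic quantile intervals. Any two points are separated once $M$ is large. Put $c_0=1/(2+\|\zeta\|_p)$, where $\zeta$ is standard normal.

\emph{A random payoff.} Let $\psi:Y\to\R^m$ satisfy, in the Euclidean norm and for all $u$ including $\emptyset$,
\begin{equation}\label{psi}
|\Delta_u\psi(y,y')|\le|u|!\prod_{i\in u}b_i|y_i-y_i'|^r .
\end{equation}
Draw $\vartheta$ as in Lemma~\ref{lem-trees}, with support in the cube $[-m^{-1/2},m^{-1/2}]^m$. Draw independent standard normal vectors $\xi_Q\in\R^m$, and set
\[
V(x,y)=c_0\langle\vartheta+\xi_Q,\psi(y)\rangle\qquad(x\in Q).
\]
By the uniform law of large numbers, $M^{-1}\sum_Q|\langle\xi_Q,e\rangle|^p\to\|\zeta\|_p^p$ uniformly over unit vectors $e$. Hence $V$ is admissible with probability tending to one as $M\to\infty$. Its price map is $c_0\langle\vartheta,\psi\rangle+\rho$, where Lemma~\ref{lem-weight} gives, for every $y$,
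\[
\E\rho(y)^2\le\sum_Q\Prob(X_1\in Q)^2\le C_*/M .
\]

\emph{The observations.} Take an algorithm, extended arbitrarily to inadmissible payoffs. For its $j$th query, project $\psi(y_j)$ onto the orthogonal complement of the vectors $\psi(y_i)$ from earlier queries in the same cell $Q$. Normalize the result to a unit vector $e_j$ and put $O_j=\langle\vartheta+\xi_Q,e_j\rangle$. If the projection vanishes, put $e_j=0$ and let $O_j$ be a new independent standard normal variable.

The first $j$ answers are determined by $O_1,\dots,O_j$ and the seed. Successive directions within a cell are orthogonal, so the noise in $O_j$ is standard normal given $\vartheta$, the seed and the past. Lemma~\ref{lem-trees} applies, with $\sum_iI_i\le mI_0+N$.

Let $\|\cdot\|$ be the $L^2(Y)$ norm or the maximum over the vertices of $Y$. Let $\hat P$ be the output and $e$ the worst-case root mean square error in this seminorm. Choose $\hat\vartheta$ in the cube to minimize $\|\hat P-c_0\langle\hat\vartheta,\psi\rangle\|$. Then
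\[
c_0\|\langle\hat\vartheta-\vartheta,\psi\rangle\|\le2\|\hat P-\bar P\|+2\|\rho\|.
\]
The left side is bounded independently of $M$, so inadmissible payoffs contribute $o(1)$. Therefore
\begin{equation}\label{reduction}
c_0\bigl(\E\|\langle\hat\vartheta-\vartheta,\psi\rangle\|^2\bigr)^{1/2}\le2e+o(1)\qquad(M\to\infty).
\end{equation}
If the components $\psi_i$ are orthogonal in $L^2(Y)$, then Lemma~\ref{lem-trees} and the Cauchy--Schwarz inequality give
\begin{equation}\label{risk}
\E\|\langle\hat\vartheta-\vartheta,\psi\rangle\|_{L^2}^2\ge\sum_i\frac{\|\psi_i\|_{L^2}^2}{4I_i}\ge\frac{(\sum_i\|\psi_i\|_{L^2})^2}{4\sum_iI_i}.
\end{equation}
Letting first $M\to\infty$ and then $N\to\infty$, we obtain
\begin{equation}\label{ell}
\ell_2(d)\ge\frac{c_0}4\sum_{i\le m}\|\psi_i\|_{L^2}.
\end{equation}

(a) The choice $m=1$, $\psi=1$ shows that $\ell_2(d)>0$. For $r\le1/2$, take $\psi_i(y)=c\,i^{-1}\cos(\pi iy_1)$. For $0\le h\le1$,
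\[
\sum_{i\ge1}i^{-2}\min(4,\pi^2i^2h^2)\le Ch\le Ch^{2r}.
\]
So \eqref{psi} holds with some $c>0$ independent of $m$. The right side of \eqref{ell} diverges as $m\to\infty$.

(b) Put $b_i'=\min(b_i,1)$, $B_i=1+b'_1+\dots+b'_i$ and $\tilde b_i=b_i'/B_i$. Then $\tilde b_i\le b_i$ and
\[
\sum_i\tilde b_i^2\le\sum_i(B_{i-1}^{-1}-B_i^{-1})\le1.
\]
If $\sum_ib_i=\infty$, then $\prod_{i\le n}(1-\tilde b_i)=B_n^{-1}\to0$, so $\sum_i\tilde b_i=\infty$. Otherwise $\tilde b_i$ and $b_i$ are comparable. In either case, $\sum_ib_i^{2/3}=\infty$ implies $\sum_i\tilde b_i^{2/3}=\infty$.

The functions $\psi_i(y)=\tilde b_i(y_i-\frac12)$, $i\le d$, are orthogonal and satisfy \eqref{psi}. The first claim follows from \eqref{ell}. For the second, the maximum of $|\langle z,\psi\rangle|$ over the vertices equals $\frac12\sum_i\tilde b_i|z_i|$. Lemma~\ref{lem-trees} and H\"older's inequality give
\[
\E\|\langle\hat\vartheta-\vartheta,\psi\rangle\|\ge\frac14\sum_{i\le d}\frac{\tilde b_i}{\sqrt{I_i}}\ge\frac{(\sum_{i\le d}\tilde b_i^{2/3})^{3/2}}{4\sqrt{dI_0+N}} .
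\]
By \eqref{reduction}, $\ell_\infty(d)\ge\frac{c_0}8(\sum_{i\le d}\tilde b_i^{2/3})^{3/2}$.

(c) Now draw $\vartheta$ from $[-1,1]^m$, so that $I_0$ is an absolute constant. With independent scalar standard normal variables $\xi_Q$, set
\[
V(x,y)=c_0\bigl(\langle\vartheta,\psi(y)\rangle+\xi_Q\bigr)\qquad(x\in Q).
\]
Suppose that each function $\langle\vartheta,\psi\rangle$ satisfies \eqref{psi}. Then $V$ is again admissible with probability tending to one, and again $\E\rho(y)^2\le C_*/M$. The states of a single-use algorithm lie in distinct cells with probability tending to one. Supplying fresh noise whenever a cell is repeated thus changes $\hat\vartheta$ only on an event of vanishing probability. Hence \eqref{reduction} and \eqref{risk} hold with $e_j=\psi(y_j)$.

For the first bound, let $\psi_i$ be the hat function of $y_1$ on $[(i-1)/m,i/m]$ with height $\frac12b'_1m^{-r}$. Over a distance $h$, the function $\langle\vartheta,\psi\rangle$ changes by at most $b_1'm^{-r}\min(1,mh)\le b_1h^r$, so it satisfies \eqref{psi}. Moreover,
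\[
\sum_i\|\psi_i\|_{L^2}\ge cm^{1/2-r},\qquad\sum_iI_i\le mI_0+Nm^{-2r}.
\]
With $m=\lceil N^{1/(2r+1)}\rceil$, this gives $e\ge cm^{-r}$.

For the second bound, take $m=\lfloor N^{s/2}\rfloor$ and $\psi_i(y)=b_i(y_i-\frac12)/\|b\|_1$. Since $\|b\|_1\ge1$, each $\langle\vartheta,\psi\rangle$ satisfies \eqref{psi}. For $i\le m$ we have $Nb_i^2\ge1$, so $I_i\le(I_0+1)Nb_i^2$. The first inequality in \eqref{risk} yields $e^2\ge cm/N\ge\frac c2N^{s/2-1}$.
\end{proof}

\end{document}
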